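# Coalescence Certifies Local Equilibrium in Markov Chain Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that the coalescence test used in circularly-coupled Markov chain sampling is valid with no assumption about convergence, provided its conclusion is stated for the mode that the chain has found. Every chain that leaves a distribution $\pi$ invariant has, at each time scale, a fixed list of disjoint modes. The end points of the test's $r$ auxiliary chains can be matched with exact independent draws from $\pi$ conditioned on one of these modes. The probability that the test is passed while $m$ of the matches fail falls geometrically in $m$, at a universal rate. Passing also certifies that the mode is metastable on the time scale of the whole run. The constants do not depend on the dimension, the initial distribution, or the coupling, and the chain need not be reversible or irreducible. Overlooking an isolated region, long known as a way for the test to mislead, is thus the only way.

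This result yields finite-sample confidence intervals computed from the output alone, a bound on the bias from extending a run until it passes, and a guarantee for lagged couplings that does not involve the unobserved tail of the meeting time. The order of the error is optimal. I also show that coupling is essential: a diagnostic that sees only independent transitions needs exponentially many of them to give such a guarantee.

## 1 Introduction

Markov chain Monte Carlo methods estimate expectations under a distribution $\pi$ by simulating a chain that leaves $\pi$ invariant. For most chains used in statistics and physics, no useful bound on the convergence time is known, so the user must judge from the simulation whether its results can be trusted. No such judgement can be infallible, since a region that the chain never enters leaves no trace in the output. One can still ask whether a diagnostic establishes anything definite, and whether it can also go wrong in other ways.

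Some of the most informative diagnostics run chains from different states using the same random numbers, and watch for them to coalesce (Johnson 1996, 1998). In the circular coupling scheme of Neal (2002), a long chain is wrapped around on itself, and auxiliary chains are started at times spaced around the circle. Neal proves that the wrapped-around chain is close to equilibrium under two conditions on coalescence times. Both conditions concern chains started from $\pi$, which cannot be simulated, and his argument that the auxiliary chains test these conditions begins by provisionally assuming them. He points out that the test can be fooled by an isolated region that the initial distribution misses. He does not determine what it shows when the conditions fail, and he leaves open whether choosing the run length from the results introduces bias.

Later work has a similar gap. Building on the unbiased estimators of Jacob, O'Leary, and Atchadé (2020), Biswas, Jacob, and Vanetti (2019) bound the distance from $\pi$ by an infinite sum of tail probabilities of a meeting time. This bound is rigorous, but meeting times too rare to be seen can dominate the sum, so finitely many replications give no upper confidence limit for it. (See Atchadé and Jacob (2024) for a review, and Corenflos and Dau (2025) for a related approach.) Hsu, *et al* (2019) obtain fully empirical bounds for finite reversible chains, but from runs long enough to visit every state. Bhatnagar, Bogdanov, and Mossel (2011) show that diagnosing convergence in general is computationally hard.

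In this paper, I prove that Neal's test certifies equilibrium within a mode. Suppose that a run of $N$ steps is divided into $r$ segments, and that the test has a non-negligible chance of being passed. Then the states at the segment boundaries are within $O(1/r)$, in total variation, of $\pi$ conditioned on a set $A$. The chain mixes within $A$ in one segment, and leaves it with probability $O(1/r)$ per segment. The set $A$ is not tailored to the output. It comes from a list of disjoint sets determined by $\pi$, the transition probabilities, and the segment length.

The behaviour of chains that have not mixed globally has been studied in other ways. Cheng, *et al* (2023) prove convergence conditional on a region by assuming a functional inequality there. Liu, *et al* (2024) show that reversible chains become "locally stationary", and ask when such distributions are close to $\pi$ conditioned on a metastable set. For a set within which the chain mixes, the results here give a criterion for this that is necessary and sufficient up to constants, and that can be checked by simulation. I know of no earlier finite-sample guarantee of this kind for general chains.

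Section 2 states and proves the main result. Section 3 derives confidence intervals and treats runs of variable length. Section 4 covers lagged couplings and distributions with many modes. In Section 5, I show that the error rate cannot be improved, and that coupling cannot be dispensed with. I conclude in Section 6 with what remains uncertified.

## 2 Circular coupling without convergence assumptions

Let the state space be a standard Borel space. Transitions have the form $x_{t+1}=\phi(x_t,u_t)$, with the $u_t$ drawn independently from a distribution $U$. Write $P$ for the resulting transition kernel, and $p_0$ for the initial distribution. I assume only the following:

1) The kernel $P$ leaves $\pi$ invariant.

2) The distribution $p_0$ is absolutely continuous with respect to $\pi$, written $p_0\ll\pi$.

No bound on the density of $p_0$ is needed. The second assumption excludes a Metropolis chain in a continuous space that starts at a fixed point and never moves. If $\pi$ has a positive density, it can be met by adding a little noise to the starting point. The two assumptions imply that $p_0P^t\ll\pi$ for all $t$.

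Total variation distance is $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$. For a function with values in $[0,a]$, the integrals under $\mu$ and $\nu$ differ by at most $a\|\mu-\nu\|$. I write $\pi_A$ for $\pi$ conditioned on $A$.

### 2.1 The procedure and its test

Let $N=rk$, with $r$ even. Segment $i$ consists of times $ik,\ldots,ik+k-1$, with segment indices taken modulo $r$. Let $F_i(x)$ be the state reached from $x$ by the $k$ transitions of segment $i$.

**Circularly-coupled simulation with a coalescence test:**

1) Draw $u_0,\ldots,u_{N-1}$ from $U$ and $z_0,\ldots,z_{r-1}$ from $p_0$, all independently.

2) For each $i$, simulate segment $i$ from $z_i$, obtaining $w_i=F_i(z_i)$.

3) For each $i$, simulate segment $i$ again from $y_{ik}=w_{i-1}$, obtaining $y_{ik},\ldots,y_{ik+k-1}$ and $F_i(w_{i-1})$.

4) Let $I_i=1$ if $F_i(w_{i-1})\ne w_i$, and $I_i=0$ otherwise. Let $K=\sum_i I_i$. The run *passes* if $K=0$.

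These are the first two stages of Neal's parallel algorithm, and take at most $2N$ evaluations of $\phi$. The run passes exactly when there is a wrapped-around chain that each of the $r$ chains started from $p_0$ joins within $k$ steps. This wrapped-around chain is then $y_0,\ldots,y_{N-1}$.

Throughout, $Q=P^k$ is the kernel for one segment, $\nu=p_0Q$ is the distribution of each $w_i$, and $\beta=\Pr(I_i=1)$.

### 2.2 What the test establishes

Define the *defect* of a distribution $\mu$, and of a set $A$ with $\pi(A)>0$, by

$$D(\mu)=\int\|Q(x,\cdot)-\mu\|\,\mu(dx),\qquad \eta(A)=D(\pi_A).$$

A set with small defect is what I mean by a mode. Suppose the chain is started from $\pi_A$ and observed every $k$ steps. By replacing one transition at a time with a fresh draw, we see that the first $n+1$ observations are jointly within $n\eta(A)$ of independent draws from $\pi_A$. A small defect therefore means both that the chain mixes within $A$ in one segment and that it seldom leaves $A$.

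**Theorem 1:** *There is a finite or countable list of disjoint sets of positive probability, determined by $\pi$ and $Q$ alone, such that for every $p_0\ll\pi$, one set $A$ in the list has the following property.*

*For any representation $(\phi,U)$ of $P$ and any even $r$, independent draws $v_0,\ldots,v_{r-1}$ from $\pi_A$ can be defined jointly with the simulation, so that if $M$ is the number of $i$ for which $w_i\ne v_i$, then for all $\alpha\in(0,1)$,*

$$\Pr\big(\text{the run passes and } M\ge 19\log(1/\alpha)\big)\ \le\ \alpha, \tag{1}$$

$$\Pr\big(M\ge 13K+37\log(1/\alpha)\big)\ \le\ \alpha, \tag{2}$$

*and $E[M]\le 9E[K]$. All three bounds also hold with $M$ replaced by $r\eta(A)$.*

Bound (1) does not involve $r$. However long a passing run is, only a bounded number of its boundary states need be changed to obtain an exact independent sample from $\pi_A$. Bound (2) shows that the guarantee weakens gradually when some segments fail to coalesce.

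The proof first finds the list of modes, with no reference to coupling, and then shows that the test measures a defect.

### 2.3 The modes of a Markov chain

**Theorem 2:** *Let $Q$ be any kernel that leaves $\pi$ invariant. There is a finite or countable list of disjoint sets $A_1,A_2,\ldots$ of positive probability such that for every distribution $\mu\ll\pi$, some $A_j$ satisfies*

$$\|\mu-\pi_{A_j}\|\le 9D(\mu)\qquad\text{and}\qquad\eta(A_j)\le 9D(\mu).$$

Taking $\mu=\pi_B$ shows that the list contains, approximately, every set $B$ with small defect. The theorem is a quantitative relative of the classical description of idempotent kernels (Blackwell 1942). Davies (1982) obtains metastable decompositions of reversible chains from spectral hypotheses. No such hypotheses are used here, and the number of modes does not enter the bounds.

The first step shows that a distribution that renews itself must have the same shape as $\pi$ where it lives.

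**Lemma 1:** *Let $\mu\ll\pi$ and $D(\mu)<a<1$. Put $c(x)=\|Q(x,\cdot)-\mu\|$ and $A=\{x: c(x)\le a\}$. Then $\pi(A)>0$, and*

$$\|\mu-\pi_A\|\le\frac{D(\mu)}{a(1-a)},\qquad \eta(A)\le\frac{(1+a)D(\mu)}{a(1-a)}.$$

To prove this, let $s=\mu(A^c)$ and $t=\int_A c\,d\mu$, so that $as+t\le D(\mu)$. Then $s<1$, so $\mu(A)>0$, and hence $\pi(A)>0$. Let $\Delta=\|\mu-\pi_A\|$ and $\bar c=\int c\,d\pi_A$.

For $S\subseteq A$, we use invariance and discard the flow into $S$ from outside $A$:

$$\pi_A(S)\ =\ \frac{1}{\pi(A)}\int Q(x,S)\,\pi(dx)\ \ge\ \int Q(x,S)\,\pi_A(dx)\ \ge\ \mu(S)-\bar c. \tag{3}$$

The unknown mass $\pi(A)$ has cancelled. For any set $S$, applying (3) to $S\cap A$ gives $\mu(S)-\pi_A(S)\le s+\bar c$. Hence

$$\Delta\le s+\bar c.$$

On the other hand, the function $c\,1_A$ has values in $[0,a]$, so

$$\bar c\le t+a\Delta.$$

Together these give $\bar c\le t+as+a\bar c\le D(\mu)+a\bar c$, so $\bar c\le D(\mu)/(1-a)$. It follows that $\Delta\le D(\mu)/a+D(\mu)/(1-a)$, which is the first bound. The second follows from $\eta(A)\le\bar c+\Delta$. ∎

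The last two displays are the two halves of Neal's informal reasoning. The output is near equilibrium if equilibrium states are quickly forgotten, and equilibrium states are quickly forgotten if the output is near equilibrium. Restricting to $A$ puts a factor $a<1$ into this loop, so that the inequalities can be solved.

The second step shows that distributions with small defect are either nearly equal or nearly disjoint.

**Lemma 2:** *If $\Delta=\|\mu-\mu'\|$, then $\Delta(1-\Delta)\le D(\mu)+D(\mu')$ and $|D(\mu)-D(\mu')|\le2\Delta$.*

Define $c$ and $c'$ for $\mu$ and $\mu'$ as above. For every $x$, we have $\Delta\le c(x)+c'(x)$. Integrating against the common part of $\mu$ and $\mu'$, which has mass $1-\Delta$, gives the first bound. The second holds because $|c-c'|\le\Delta$ and $0\le c\le1$. ∎

We can now prove Theorem 2. Call $\mu$ *good* if $\mu\ll\pi$ and $D(\mu)<1/9$. For any other $\mu\ll\pi$, the bounds claimed are trivial. If no distribution is good, let the list consist of the whole space.

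By Lemma 2, the distance between two good distributions is either less than $1/3$ or greater than $2/3$. Being at distance less than $1/3$ is therefore an equivalence relation on good distributions. Within an equivalence class, Lemma 2 gives

$$\|\mu-\mu'\|\ \le\ \tfrac32\big(D(\mu)+D(\mu')\big). \tag{4}$$

In each class $C$, choose $\mu_C$ with $D(\mu_C)\le\frac54\inf_{\mu\in C}D(\mu)$. This is clearly possible if the infimum is positive. If it is zero, a minimizing sequence is Cauchy by (4). Its limit is absolutely continuous, has defect zero by Lemma 2, and lies in $C$.

Let $A_C$ be the set given by Lemma 1 for $\mu_C$ with $a=1/3$. A point common to $A_C$ and $A_{C'}$ would imply $\|\mu_C-\mu_{C'}\|\le2/3$, so the sets for different classes are disjoint. Since each has positive probability, there are at most countably many. Finally, for $\mu\in C$,

$$\|\mu-\pi_{A_C}\|\ \le\ \tfrac32\big(D(\mu)+D(\mu_C)\big)+\tfrac92D(\mu_C)\ \le\ 9D(\mu),$$

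and $\eta(A_C)\le6D(\mu_C)\le9D(\mu)$. ∎

### 2.4 Proof of the main theorem

Given $w_{i-1}=x$, the states $F_i(x)$ and $F_i(z_i)$ have distributions $Q(x,\cdot)$ and $\nu$. The probability that they differ is at least $\|Q(x,\cdot)-\nu\|$. Averaging over $x$ gives $D(\nu)\le\beta$. Theorem 2 therefore supplies a set $A$ from the list, depending only on $\nu$, with

$$\|\nu-\pi_A\|\le9\beta,\qquad\eta(A)\le9\beta. \tag{5}$$

Construct $v_i\sim\pi_A$ from $w_i$ by a maximal coupling, using a new random number for each $i$. Let $M_i$ indicate that $v_i\ne w_i$, so that $E[M_i]\le9\beta$. Since $E[K]=r\beta$, this and (5) give the bounds on expectations.

Let $\xi_i$ consist of $z_i$, the $u_t$ in segment $i$, and this new random number. The $\xi_i$ are independent, and so the $v_i$ are too. Suppose $\psi_i=\psi(\xi_{i-1},\xi_i)$ for some non-negative function $\psi$. The $\psi_i$ with $i$ even are independent, as are those with $i$ odd, so the Cauchy-Schwarz inequality gives

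$$E\Big[\prod_i\psi_i^{1/2}\Big]\ \le\ E[\psi_0]^{\,r/2}. \tag{6}$$

For $\theta\in(0,1]$, take $\psi_i=(1+\theta/9)^{M_i}(1-\theta)^{I_i}$, with $0^0=1$. Then $\psi_i\le1-\theta I_i+\theta M_i/9$, so $E[\psi_i]\le1$, whatever the unknown value of $\beta$. Hence

$$E\big[(1+\theta/9)^{M/2}(1-\theta)^{K/2}\big]\ \le\ 1.$$

Markov's inequality with $\theta=1$ gives (1), since $19\log(10/9)>2$. With $\theta=1/2$, it gives (2), since $13\log(19/18)>\log2$ and $37\log(19/18)>2$.

Taking $\psi_i=(1-\theta)^{I_i}$ in (6), with the same two values of $\theta$, gives

$$\Pr(K=0)\le e^{-r\beta/2},\qquad \Pr\big(r\beta\ge2K\log2+4\log(1/\alpha)\big)\le\alpha. \tag{7}$$

Since $r\eta(A)\le9r\beta$, the bounds for $r\eta(A)$ follow. This proves Theorem 1. ∎

### 2.5 When the test passes, and when the mode is everything

The test asks for no more than it certifies. For a set $B$, let $\delta_B$ be the probability that coupled chains started independently from $p_0$ and $\pi_B$ fail to coalesce in $k$ steps. Then $\|\nu-\pi_BQ\|\le\delta_B$ and $\|\pi_BQ-\pi_B\|\le\eta(B)$. Also, $|\beta-\delta_B|\le\|\nu-\pi_B\|$. With (5), these give

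$$\beta\le2\delta_B+\eta(B)\ \text{ for every } B,\qquad \delta_A+\eta(A)\le19\beta. \tag{8}$$

Up to constant factors, $\beta$ therefore measures how well Neal's condition on coalescence from $p_0$ holds when $\pi$ is replaced by its restriction to a mode. The run passes with probability at least $1-r\beta$, even if global mixing takes exponentially long.

Now suppose that the run has a substantial chance of passing, but that $\nu$ is far from $\pi$. By (5) and (7), the region $A^c$ must have substantial probability under $\pi$. Yet a segment started from either $p_0$ or $\pi_A$ ends in this region with probability only $O(1/r)$. This is precisely the failure that Neal described.

Prior knowledge that excludes such bottlenecks makes the guarantee global. For example, suppose that $P$ has norm at most $1-\gamma$ on functions in $L^2(\pi)$ with mean zero. Applying this to $1_A-\pi(A)$ gives

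$$\eta(A)\ \ge\ \int Q(x,A^c)\,\pi_A(dx)\ \ge\ \big(1-(1-\gamma)^k\big)\,\pi(A^c).$$

Since $1/(1-e^{-x})\le1+1/x$, we find that with probability at least $1-\alpha$,

$$\|\pi_A-\pi\|\ =\ \pi(A^c)\ \le\ \big(13K+37\log(1/\alpha)\big)\Big(\frac1r+\frac1{\gamma N}\Big).$$

The usual spectral bound multiplies the relaxation time $1/\gamma$ by the logarithm of the initial divergence, which typically grows with the dimension. Observed coalescence removes this factor.

## 3 Error bars and runs of variable length

### 3.1 Confidence intervals from the output alone

Estimates would normally use all $N$ states. For a function $f$ with values in $[0,1]$, let $b_i$ be the average of $f(y_t)$ over segment $i$, and let

$$\bar f=\frac1r\sum_i b_i,\qquad \hat\sigma^2=\frac1{r-2}\sum_i(b_i-\bar f)^2.$$

To accommodate periodic chains, I use the modes of $\bar Q=k^{-1}\sum_{s=0}^{k-1}P^{2k+s}$, which runs the chain for a random time of between two and three segments. Let $\bar D$ and $\bar\eta$ denote defects for $\bar Q$.

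**Theorem 3:** *There is a set $B$ in the list for $\bar Q$, not depending on $f$, $r$, or the coupling, for which the following holds. Let $r\ge4$ be even, let $\alpha\in(0,1)$, and let $\ell=\log(10/\alpha)$. With probability at least $1-\alpha$, we have both $\bar\eta(B)\le(32K+90\ell)/r$ and*

$$\Big|\bar f-\int f\,d\pi_B\Big|\ \le\ 2\hat\sigma\sqrt{\frac{\ell}{r}}\ +\ \frac{32K+95\ell}{r-2}.$$

The first term is a multiple of the usual batch means standard error. When $K$ is bounded, the unknown initial bias contributes only to a term of order $1/r$.

For the proof, note that $E[b_i]=\int f\,d\bar\nu$, where $\bar\nu=k^{-1}\sum_{t=0}^{k-1}\nu P^t$. We first bound the defect of $\bar\nu$. Let $c(x)=\|Q(x,\cdot)-\nu\|$, and for $0\le t<k$, let $R_t=k^{-1}\sum_{s=0}^{k-1}P^{t+s}$. Since $\bar Q=P^{k-t}QR_t$,

$$\|\bar Q(x,\cdot)-\nu R_t\|\ \le\ \int c(y)\,P^{k-t}(x,dy).$$

When $x\sim\nu P^t$, the mean of the right side is $\int c\,d(\nu Q)$. This is at most $2\beta$, because $\|\nu Q-\nu\|\le D(\nu)\le\beta$. Also,

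$$\nu R_t-\bar\nu=\frac1k\sum_{s=0}^{t-1}(\nu Q-\nu)P^s,$$

so $\|\nu R_t-\bar\nu\|\le t\beta/k$. Averaging over $t$ gives $\bar D(\bar\nu)\le2.5\beta$.

Theorem 2 now provides $B$ with $\|\bar\nu-\pi_B\|$ and $\bar\eta(B)$ at most $22.5\beta$. By (7), this is at most $(32K+90\ell)/r$, except with probability $\alpha/5$.

For the sampling error, I use Theorem 4 of Maurer and Pontil (2009). It applies to $n\ge2$ independent and identically distributed variables in $[0,1]$, with unbiased sample variance $V$. With probability at least $1-\delta$, their expectation exceeds their sample mean by at most

$$\sqrt{2V\log(2/\delta)/n}\ +\ 7\log(2/\delta)/(3(n-1)).$$

Apply this to $b_i$ and to $1-b_i$, separately for even and odd $i$, with $n=r/2$ and $\delta=\alpha/5$. The average of the two sample variances is at most $\hat\sigma^2$. Hence, except with probability $4\alpha/5$,

$$\Big|\bar f-\int f\,d\bar\nu\Big|\ \le\ 2\hat\sigma\sqrt{\ell/r}+14\ell/(3(r-2)).$$

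Adding the two errors proves the theorem. ∎

### 3.2 Extending a run until it passes

A user who does not know the coalescence time will lengthen the run until the test is passed. Rules of this sort can introduce bias (Cowles, *et al* 1999), and Neal asks whether they do so for circular coupling. I consider the following rule, which keeps the random numbers already used.

**Circularly-coupled simulation of variable length:**

1) Fix an even $r$, and a single sequence $u_0,u_1,\ldots$ of independent draws from $U$.

2) For $j=0,1,2,\ldots$, perform the procedure of Section 2.1 with $k=2^j$, using the first $r2^j$ of these numbers and new starting states.

3) Stop at the first stage, $J$, that passes. Let $Y$ be one of its $r$ boundary states, chosen uniformly.

Let $A^{(j)}$ be the mode given by Theorem 1 for stage $j$. Let $q_j=\Pr(J=j)$, and let $H=\sum_jq_j\log(1/q_j)$, with all sums taken over $j$ for which $q_j>0$.

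**Theorem 4:** *If $\mu_j$ is the distribution of $Y$ given $J=j$, then*

$$\sum_jq_j\,\|\mu_j-\pi_{A^{(j)}}\|\ \le\ \frac{27H+2\log_2r+1}{r},\qquad \sum_jq_j\,\eta(A^{(j)})\ \le\ \frac{18H}{r},$$

*where each defect refers to the segment length of its own stage.*

If $J$ is finite with probability one, $H\le1+\log(1+E[J])$, since the geometric distribution has the largest entropy for a given mean. As $J$ is the logarithm of the segment length, the price of not knowing the time scale is doubly logarithmic. The procedure also stops when it should. By (8), $\Pr(J>j)\le r(2\delta_B+\eta(B))$ for any set $B$, with both quantities evaluated at $k=2^j$.

Bounding selection bias by the entropy of the selection is an idea found in Russo and Zou (2016). Their general argument gives the order $\sqrt{H/r}$. The better rate here uses the fact that failures of coalescence are local in time.

To prove the theorem, fix $j$, let $G$ be the event $J=j$, and let $\lambda=\log(1/q_j)$. Let $\xi_i$, $\nu$, and $\beta$ refer to stage $j$. Since $G$ implies that this stage passes, (7) gives $r\beta\le2\lambda$. By (5), both $\|\nu-\pi_{A^{(j)}}\|$ and $\eta(A^{(j)})$ are at most $18\lambda/r$. It remains to compare $\mu_j$ with $\nu$.

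Replace $\xi_i$ by an independent copy, with end point $w_i'$, and let $G_i$ be the event that $J=j$ after this replacement. Exchanging the two copies shows that, for any set $S$,

$$\Pr(w_i\in S,\,G,\,G_i)\ =\ \Pr(w_i'\in S,\,G,\,G_i)\ \le\ \nu(S)\Pr(G).$$

It follows that

$$\|\mu_j-\nu\|\ \le\ \frac1r\sum_i\Pr(G_i^c\mid G). \tag{9}$$

The replacement can destroy $G$ in two ways.

First, it can make an earlier stage pass. On $G$, choose one failed check from each stage $j'<j$. This check depends on the random numbers in two segments of stage $j'$, each of which lies within a single segment of stage $j$. Stages with $r2^{j'}\le2^j$ lie entirely in segment $0$, and there are fewer than $\log_2r$ other earlier stages. The chosen checks therefore involve at most $1+2\log_2r$ segments of stage $j$. Replacing any other segment leaves all the earlier stages failing.

Second, the replacement can make $I_i$ or $I_{i+1}$ equal to one. Given the original simulation, these events have probabilities $g(\xi_{i-1})$ and $g'(\xi_{i+1})$, for functions $g$ and $g'$ with values in $[0,1]$ and mean $\beta$. Let $Z=\sum_ig(\xi_i)$. By Jensen's inequality and the independence of the $\xi_i$,

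$$E[Z\mid G]\ \le\ \log E[e^Z\mid G]\ \le\ \lambda+\log E[e^Z]\ \le\ \lambda+(e-1)r\beta\ \le\ 4.5\lambda.$$

The same bound holds for $g'$.

The sum in (9) is thus at most $1+2\log_2r+9\lambda$. Dividing by $r$, adding $18\lambda/r$, and summing with weights $q_j$ proves the theorem. ∎

For a run of fixed length that passes with probability $p$, the first contribution is absent. By cyclic symmetry, each boundary state of a passing run then has a distribution within $27\log(1/p)/r$ of $\pi_A$.

The intervals of Theorem 3 can also be used with a variable run length. If level $\alpha/((j+1)(j+2))$ is used at stage $j$, they hold at all stages simultaneously with probability at least $1-\alpha$, whatever rule is used to stop.

## 4 Other coupling schemes

### 4.1 Lagged couplings

Theorem 2 does not require that the coupling come from a function $\phi$. In the scheme of Biswas, *et al* (2019), a chain $X$ is run for $L$ steps from $p_0$, after which a second chain $X'$ is started from $p_0$. Assume that the two starting states are independent. The pair then evolves by any Markovian coupling, and stays together after the first time $\tau$ at which $X_\tau=X'_{\tau-L}$. Their bound at time $L$ is

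$$\|p_0P^L-\pi\|\ \le\ \sum_{n=2}^\infty\Pr(\tau>nL).$$

Take $Q=P^L$ and $\nu=p_0Q$. Given $X_L=x$, the states $X_{2L}$ and $X'_L$ have distributions $Q(x,\cdot)$ and $\nu$, so $D(\nu)\le\Pr(\tau>2L)$. For a set $A$ in the list of Theorem 2, we therefore have

$$\|p_0P^L-\pi_A\|\le9\Pr(\tau>2L),\qquad\eta(A)\le9\Pr(\tau>2L).$$

The first term of the series thus controls the distance from local equilibrium by itself. It is an ordinary binomial probability, which can be bounded using runs stopped at time $2L$.

### 4.2 Distributions with many modes

With widely dispersed starting states and many modes, the test of Section 2.1 will fail, even if every chain equilibrates in its own mode. This situation can still be certified.

**Testing many modes at once:** Do the following $r$ times, independently.

1) Choose an initial distribution $p_\omega\ll\pi$ at random, for example as a narrow distribution around the end of a pilot run.

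2) Perform the procedure of Section 2.1 with two segments, starting from $p_\omega$. Keep $w_0$ and $I_1$.

Let $K$ be the sum of the $r$ indicators kept. Then bounds (1) and (2) hold for the $r$ states kept, with the $v_i$ drawn independently from a mixture $\sum_ja_j\pi_{A_j}$ of the listed modes. They also hold with $M$ replaced by $r\sum_ja_j\eta(A_j)$.

To see this, for each $\omega$ take the first set in the list that satisfies (5), and let $a_j$ be the probability that this set is $A_j$. Averaging (5) over $\omega$ shows that the distribution of a kept state is within $9\beta$ of the mixture, and that $\sum_ja_j\eta(A_j)\le9\beta$, where $\beta$ is now the overall failure probability. The rest of the proof in Section 2.4 applies to the independent repetitions.

It matters here that the list is fixed and disjoint, since every distribution with a density is a mixture of restrictions of $\pi$ to overlapping sets. With disjoint sets, the conclusion is that relative probabilities are correct within the modes, however many there are. The weights $a_j$ reflect the starting procedure, and are not certified.

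## 5 Limits on what can be certified

### 5.1 The error rate cannot be improved

Consider the following random maps on $\{1,2,3\}$, with parameters $\epsilon$, $\gamma$, and $b\in\{1,2\}$. With probability $\epsilon$, states 1 and 2 both go to 3. Otherwise, both go to the same uniformly chosen element of $\{1,2\}$. Independently, state 3 goes to $b$ with probability $\gamma$, and otherwise stays put. When $\epsilon=\gamma=0$, circular coupling started in $\{1,2\}$ always passes with $k=1$.

**Theorem 5:** *Suppose that a procedure learns about the chain only by inspecting $n$ independent random maps, and then either outputs a state or declines. Suppose that it outputs 1 or 2 with probability at least $3/4$ when $\epsilon=\gamma=0$.*

*Then there is an irreducible chain in this family for which it outputs 1 or 2 with probability at least $0.49$, although $\pi(\{1,2\})$ is as small as we like and $\eta(\{1,2\})\ge1/(4n)$. Moreover, the distribution of its output, given that there is one, is at least $1/(9n)$ from $\pi_A$ for every $A$ with $\eta(A)<1/2$.*

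Take $\epsilon=1/(4n)$, and let $\gamma>0$ tend to zero. Except with probability $1/4+n\gamma$, all $n$ maps can be taken to agree with those for $\epsilon=\gamma=0$, which gives the probability claimed. The balance equations give

$$\pi(\{1,2\})=\gamma/(\epsilon+\gamma),\qquad \pi_{\{1,2\}}(b)=(1+\epsilon)/2.$$

The defect of $\{1,2\}$ is at least its escape probability, $\epsilon$.

The two choices of $b$ give versions of $\pi_{\{1,2\}}$ that are $\epsilon$ apart. But they can be coupled to give the same maps except with probability $n\gamma$, so the distance between their output distributions tends to zero. For one choice of $b$, the error is therefore at least $\epsilon/2-o(1)$, which exceeds $1/(9n)$. Sets containing 3 do no better, since $\pi_A(3)$ tends to one for them. The sets $\{1\}$ and $\{2\}$ have defect at least $1/2$. ∎

So the restriction to a mode, and the order $1/r$ of both the bias and the defect, are unavoidable for procedures that work from simulated transitions.

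### 5.2 Coupling cannot be dispensed with

One might suspect that any reasonable diagnostic certifies local equilibrium. This is false for every diagnostic based on independently simulated chains, including that of Gelman and Rubin (1992), even if it examines the entire state.

**Theorem 6:** *Let $\pi$ be uniform on $\{0,1\}^{2m}$, and fix $k$. Suppose that a diagnostic knows $\pi$, and sees the results of $n$ independently simulated transitions, from states that it chooses adaptively. If it accepts the ideal kernel $P_0(x,\cdot)=\pi$ with probability $p$, then it accepts with probability at least $p-n^2/2^{m+1}$ some irreducible kernel $P$, reversible with respect to $\pi$, for which*

$$\|P^k(x,\cdot)-\pi_A\|\ \ge\ 1-\frac{5+\log_2m}{m}\qquad\text{for every } x \text{ and every non-empty } A.$$

The proof uses a birthday argument, as in lower bounds for testing graph expansion (Goldreich and Ron 2002). For a permutation $\sigma$ of the states, define $P_\sigma$ as follows. Choose a level $\Lambda\in\{1,\ldots,m\}$ with $\Pr(\Lambda\le j)=(j/m)^{1/k}$. Replace the first $m+\Lambda$ bits of $\sigma(x)$ by random bits, and apply $\sigma^{-1}$. This is a block Gibbs sampler in hidden coordinates. It is symmetric and irreducible.

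The largest of $k$ independent levels is uniform on $\{1,\ldots,m\}$. Hence $P^k(x,\cdot)$ is an equal mixture of uniform distributions on sets $B_j$ of size $2^{m+j}$. The mass it has in common with $\pi_A$ is at most

$$\sum_{j=1}^m\min\Big(\frac1m,\ \frac{|A|}{m|B_j|},\ \frac{|B_j|}{|A|}\Big).$$

The terms with $|B_j|>|A|$ sum to at most $2/m$, as do those with $|B_j|<|A|/m$. There are at most $1+\log_2m$ other terms, each at most $1/m$. This gives the bound on distance.

Now choose $\sigma$ uniformly at random. When the $i$th transition is requested, at most $2i-1$ states have been named. Under either $P_0$ or $P_\sigma$, the result is one of these with probability at most $(2i-1)/2^{m+1}$. Otherwise, given what has been seen, the result is uniform over the remaining states. For $P_\sigma$, this holds because permuting those states changes neither the prior distribution of $\sigma$ nor the likelihood of the observations. Summing over $i$, the distributions of the observations in the two cases are within $n^2/2^{m+1}$. Some $\sigma$ is therefore accepted with the probability claimed. ∎

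The coalescence test separates these cases with a number of segments that does not grow with $m$. It always passes for $P_0$ represented by $\phi(x,u)=u$. For $P_\sigma$ with $m\ge20$ and a fixed starting state, (5) forces $\beta\ge1/18$ under every coupling, so the test passes with probability at most $e^{-r/36}$.

The example also shows why the starting times must be staggered. Let $p_0$ be uniform on $B_1$, and couple chains by using the same level and the same new bits. Chains started together then coalesce in one step, although their distribution at time $k$ is far from every $\pi_A$. The guarantee comes from comparing a new chain with one that has already been running, as in the schemes of Johnson (1998) and Neal (2002).

## 6 Discussion

The results here separate the question of convergence into two parts. Whether a chain has reached equilibrium in the region it explores can be established by simulation, with explicit error bounds, in any dimension. Whether that region holds most of the probability cannot be established from the simulated transitions. A user who has seen coalescence can therefore direct all further effort, such as trying other starting points or reasoning about the model, to the second part.

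The guarantee is informative only if a coupling is available that actually produces coalescence. A poor coupling makes $K$ large and the intervals wide, but does not make them invalid. Exact coalescence can be relaxed when the distance between one-step transition distributions can be bounded, as for uncorrected Langevin updates. We may then replace $I_i$ by any bound in $[0,1]$ on this distance for the two chains at the last step of segment $i$. The proof of (2) is unchanged, since $D(\nu)\le E[I_i]$ still holds, and $(1-\theta)^{I_i}\le1-\theta I_i$.

I have not tried to optimize the constants, and the intervals of Theorem 3 require thousands of segments to be useful. If the mode is allowed to be constructed from $p_0$, rather than taken from a fixed list, Lemma 1 with $a=1/2$ reduces the factor 9 in the distance bound to 4.

The main problem left open is that of weighting several modes that have each been certified. Section 4.2 provides samples that are correct within each mode, which is the input that methods for comparing normalizing constants require. It would be useful to know when such comparisons can themselves be certified from the output.
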